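\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Leff}{\mathsf{L}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\defeq}{\triangleq}
\newcommand{\MWUM}{\textsf{MWUM}-$\alpha$}
\DeclareMathOperator{\diag}{diag}

\title{On the Stability of a Packet-switched Network\\
with Flow-level Dynamics: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a data network, congestion control decides how fast flows release packets,
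and scheduling decides which packets move. Moallemi and Shah modeled both
mechanisms on one time scale, with Poisson flow arrivals, geometric flow sizes,
fixed acyclic routes, a monotone set of schedules, and a rate cap above every
offered load. Their main theorem is that $\alpha$-fair rate control combined
with maximum weight-$\alpha$ scheduling makes this network positive recurrent
at every strictly admissible load. Their proof goes through a fluid limit.

We prove the same theorem, for every $\alpha>0$, by computing the drift of a
Lyapunov function over a single time slot. The argument rests on two elementary
inequalities and uses no scaling limit. For a critically loaded network in
which every queue carries traffic, the same inequalities give a short
derivation of the invariant states of the fluid model and of uniform
convergence to them.

\medskip\noindent
\textbf{Keywords:} Congestion control, Back-pressure scheduling, Throughput
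optimality, Lyapunov drift, Invariant manifold.
\end{abstract}

\section{Introduction}

Unfinished work in a packet-switched network sits in two places. Some of it is
held by active \emph{flows}, which have yet to release their data. The rest is
held in buffers, as \emph{packets}. Congestion control transfers work from the
first place to the second, and scheduling moves it toward the exit. A good
policy must keep both backlogs stable whenever the capacity of the network
allows.

Moallemi and Shah \cite{MS10} formulated a model in which the two backlogs
evolve together, and proposed the maximum weight utility maximization (\MWUM)
policy for it. Their main result \cite[Theorem~2]{MS10} is that this policy is
throughput optimal. The proof has three stages. First, the rescaled processes
are shown to be tight in the Skorohod space, and their limits are shown to obey
a system of fluid equations. Second, a Lyapunov function is shown to decrease
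along fluid solutions. The basic bound on its derivative involves only the
queue lengths, so states with many flows and few packets need a separate
argument. Third, stability is carried back to the stochastic system by uniform
integrability and a drift criterion at a stopping time.

Our aim is to replace these stages by one calculation. We make the following
contributions:
\begin{enumerate}
\item We give a self-contained proof of throughput optimality under the
  hypotheses of \cite{MS10}, which are recalled in Sections~\ref{sec:model}
  and~\ref{sec:policy}. We compare \MWUM{} with constant service rates under
  which every flow type and every queue drains at the same speed
  $\varepsilon$. The Lyapunov function is weighted by these rates, in place of
  the offered loads. Its drift is then negative in the flow counts and the
  queue lengths at once, so a single time slot suffices. One first-order
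  estimate controls the fluctuations within that slot for all $\alpha>0$.

\item We apply the same calculation, with $\varepsilon=0$, to the critically
  loaded fluid model, assuming as in \cite{MS10} that every queue carries
  traffic. This recovers the description of the invariant states and their
  attractiveness \cite[Theorems~10 and~11]{MS10}. The derivative of the
  Lyapunov function turns out to be given by a continuous function of the
  state. This removes the need to cover the state space by $3^{|\Fs|}$ pieces,
  where $\Fs$ is the set of flow types, as is done in \cite{MS10}.
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:model}
and~\ref{sec:policy} specify the network and the policy. The whole stability
proof is in Section~\ref{sec:stability}. Section~\ref{sec:critical}, on which
that proof does not depend, treats critical loading.
Section~\ref{sec:discussion} contains closing remarks.

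\subsection{Literature Review}\label{sec:lit}

At the packet level, Tassiulas and Ephremides \cite{TE92} introduced
back-pressure scheduling. They proved its stability by a one-step drift
argument that compares the chosen schedule with a fixed mixture of schedules.
Lemma~\ref{lem:compare}(ii) below is their comparison. At the flow level, the
$\alpha$-fair allocations are due to Mo and Walrand \cite{MW00}. Bonald and
Massouli\'e \cite{BM01} proved their stability using a weighted sum of
$(1+\alpha)$th powers of the flow counts and a comparison with a slightly
inflated load. The Lyapunov function of \cite{MS10} adds the $(1+\alpha)$th
powers of the queue lengths to this sum, and ours differs from it only in the
weights.

The work closest to ours in method is that of Lin, Shroff, and Srikant
\cite{LSS08}, who proved flow-level stability without time-scale separation.
They combine a flow term of the above kind with a quadratic function of the
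link prices, and compare the allocated rates with an inflated load. We take the
idea of inflating the load from \cite{BM01,LSS08}. In the model of \cite{LSS08}
the prices are dual variables of fixed link capacity constraints, so its
results do not cover \MWUM.

Direct drift arguments are known for several other related models. Shah,
Tsitsiklis, and Zhong treat maximum weight-$\alpha$ scheduling \cite{STZ10} and
$\alpha$-fair sharing \cite{STZ11} separately. They obtain exponential tail
bounds, using second-order expansions and, for $\alpha<1$, a smoothed Lyapunov
function. Shneer and Stolyar \cite{SS18} prove stability of utility-maximizing
service allocations without fluid limits. Ghaderi, Ji, and Srikant
\cite{GJS12} give a drift proof for a model with both flows and packets, under
a different policy based on bounded windows and logarithmic weights. For
\MWUM{} itself, we know of no proof other than that of \cite{MS10}.

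Finally, the analysis of critical fluid models through workloads, a lifting
map, and the zeros of a Lyapunov derivative follows Kelly and Williams
\cite{KW04}; see Shah and Wischik \cite{SW12} for switched networks.
Section~\ref{sec:critical} uses this framework, with the definitions of
\cite{MS10}.

\section{Network Model}\label{sec:model}

This section recalls the model of \cite{MS10}. Inequalities, powers, and
positive parts of vectors are taken coordinate by coordinate, and $\|\cdot\|$
is the maximum norm.

\subsection{Network Structure}

There is a finite set $\Es$ of queues and a finite set $\Fs$ of flow types.
Packets of type $f$ enter at the queue $\iota(f)$. The matrix
$\Gamma\in\{0,1\}^{\Es\times\Fs}$ has $\Gamma_{ef}=1$ exactly when
$e=\iota(f)$. Each queue $e$ sends its packets either out of the network or to
one fixed queue $e'$. In the second case $R_{ee'}=1$, and all other entries of
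the routing matrix $R$ are zero. Routes are acyclic. Hence a packet leaves
after at most $|\Es|$ services, and
\[
\Xi\defeq(I-R^\top)^{-1}=I+R^\top+(R^\top)^2+\cdots
\]
has non-negative entries.

The sets of queues that can be served together form a set of schedules
$\Ss\subset\{0,1\}^\Es$. Every queue belongs to some schedule, and $\Ss$ is
\emph{monotone}, meaning that removing a queue from a schedule gives a
schedule. In particular, $\Ss$ contains $\zero$ and all unit vectors.

\subsection{Dynamics: Flows and Packets}

The state at time $t$ is $Z(t)=(N(t),Q(t))\in\Z_+^\Fs\times\Z_+^\Es$, the
vector of flow counts and queue lengths. We write $z=(n,q)$ for a generic
state. Three kinds of transition occur:
\begin{itemize}
\item Flows of type $f$ arrive as a Poisson process of rate $\nu_f>0$,
  independently across types.
\item The flows of type $f$ jointly release packets at a controlled Poisson
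  rate in $[0,C]$, which is zero when $N_f(t)=0$. Each such packet joins queue
  $\iota(f)$. With probability $\mu_f\in(0,1)$, independently of the past, it
  is the last packet of its flow and $N_f$ drops by one.
\item At each integer time a schedule $\pi\in\Ss$ is applied. If it serves
  only non-empty queues, the queue vector changes by $-(I-R^\top)\pi$.
\end{itemize}
The offered loads are $\rho_f\defeq\nu_f/\mu_f$, and the resulting loads on
the queues are $\lambda\defeq\Xi\Gamma\rho$. As in \cite{MS10}, we assume
throughout that $\rho<C\one$.

\section{MWUM Control Policy}\label{sec:policy}

Fix $\alpha>0$. The functions $x_f$ and $W$ below are defined for all real
$z\geq\zero$.

\subsection{Control: Rate Allocation}

When $n_f>0$, type $f$ receives the rate $x\in[0,C]$ that maximizes
$n_f^\alpha x^{1-\alpha}/(1-\alpha)-q_{\iota(f)}^\alpha x$. The derivative of
this objective is $(n_f/x)^\alpha-q_{\iota(f)}^\alpha$, so the rate in state
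$z$ is
\begin{equation}\label{eq:rate}
x_f(z)=
\begin{cases}
\min\{C,\ n_f/q_{\iota(f)}\} & \text{if $n_f>0$,}\\
0 & \text{if $n_f=0$,}
\end{cases}
\end{equation}
where $n_f/0=\infty$. The value $\alpha=1$ is excluded in \cite{MS10}. We allow
it, with the rate again given by \eqref{eq:rate}.

\subsection{Control: Scheduling}

If the queue vector just before an integer time is $q$, the policy applies a
schedule that attains
\[
W(q)\defeq\max_{\pi\in\Ss}\ \pi^\top(I-R)q^\alpha
\]
and serves no empty queue. Such a schedule exists because $\Ss$ is monotone and
an empty queue has non-positive weight. Ties are broken by any fixed, possibly
randomized, rule that depends only on the current state.

\section{System Stability}\label{sec:stability}

We now prove that \MWUM{} is throughput optimal. The capacity region and the
effective load are
\begin{align*}
\Lambda&\defeq\Big\{\sigma\in\R_+^\Es:\ \sigma\leq\textstyle\sum_\pi s_\pi\pi
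\text{ for some } s\in\R_+^\Ss \text{ with } \one^\top s\leq1\Big\},\\
\Leff(\rho)&\defeq\min\Big\{\one^\top s:\ s\in\R_+^\Ss,\
\lambda\leq\textstyle\sum_\pi s_\pi\pi\Big\}.
\end{align*}
The set $\Lambda$ is the convex hull of $\Ss$. Indeed, any $\sigma\in\Lambda$
is dominated by the mean of a random schedule. Deleting each queue from that
schedule with a suitable probability gives, by monotonicity, a random schedule
with mean exactly $\sigma$.

\begin{definition}[\textbf{Admissibility and Slack}]
The load $\rho$ is \textbf{strictly admissible} if $\Leff(\rho)<1$, and
\textbf{critical} if $\Leff(\rho)=1$. A number $\varepsilon\geq0$ is a
\textbf{slack} if
\[
r\defeq\rho+\varepsilon\one<C\one
\qquad\text{and}\qquad
\Xi(\Gamma r+\varepsilon\one)\in\Lambda.
\]
\end{definition}

If $\rho$ is strictly admissible, every small $\varepsilon>0$ is a slack. This
is because $\Xi(\Gamma r+\varepsilon\one)$ exceeds $\lambda$ by a vector of
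size $O(\varepsilon)$, which the unit vectors in $\Ss$ can cover in the spare
time $1-\Leff(\rho)$.

Two points arise in stating positive recurrence precisely. First, scheduling
takes place at integer times. The time-homogeneous Markov processes are
therefore the chain $Z_\tau\defeq Z(\tau^-)$, $\tau\in\Z_+$, and the pair
$Y(t)\defeq(Z(t),t-\lfloor t\rfloor)$. We treat both. Second, some states may
be inaccessible from the empty state. For example, take one route through two
queues, with $\Ss=\{0,1\}^2$. If the second queue starts empty, it never holds
two packets. We therefore prove that the empty state is reached in finite mean
time from \emph{every} state. Let
\[
T\defeq\min\{\tau\geq1:\ Z_\tau=\zero\},
\]
and let $\PR_z$ and $\E_z$ refer to the initial condition $Z_0=z$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$, and let $\rho<C\one$ be strictly admissible. Then the network
is positive recurrent under \MWUM. More precisely, there is a constant $K_0$
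such that
\begin{equation}\label{eq:hit}
\E_z[T]\leq K_0\big(1+\|z\|^{1+\alpha}\big)\qquad\text{for every state $z$.}
\end{equation}
The chain $(Z_\tau)$ has a single closed communicating class, which is positive
recurrent and aperiodic, and it converges in law to its unique stationary
distribution from every initial state. The process $Y(\cdot)$ is positive
Harris recurrent.
\end{theorem}

Given a slack $\varepsilon$, with $r=\rho+\varepsilon\one$, define a Lyapunov
function $V$ and a \emph{pressure} $p_f$ for each flow type by
\[
V(z)\defeq\frac1{1+\alpha}\Bigg(\sum_{f\in\Fs}
\frac{n_f^{1+\alpha}}{\mu_fr_f^\alpha}+\sum_{e\in\Es}q_e^{1+\alpha}\Bigg),
\qquad
p_f(z)\defeq\Big(\frac{n_f}{r_f}\Big)^\alpha-q_{\iota(f)}^\alpha .
\]
Under release rates $x\in\R^\Fs$ and service rates $\sigma\in\R^\Es$, the mean
velocity of the state is
\[
v(x,\sigma)\defeq\big(\nu-\diag(\mu)x,\ \Gamma x-(I-R^\top)\sigma\big).
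\]
Substituting $\nu_f=\mu_f(r_f-\varepsilon)$ gives the identity
\begin{equation}\label{eq:identity}
\begin{split}
\nabla V(z)^\top v(x,\sigma)
={}&-\varepsilon\sum_f\Big(\frac{n_f}{r_f}\Big)^\alpha
-\sum_f(x_f-r_f)\,p_f(z)\\
&-\Big[\sigma^\top(I-R)q^\alpha-(\Gamma r)^\top q^\alpha\Big].
\end{split}
\end{equation}
Rate allocation controls the second term, and scheduling controls the third:

\begin{lemma}\label{lem:compare}
For every slack $\varepsilon$ and every real $z=(n,q)\geq\zero$:
\begin{enumerate}[(i)]
\item $(x_f(z)-r_f)\,p_f(z)\geq0$ for each $f$, with equality only if
  $p_f(z)=0$;
\item $W(q)-(\Gamma r)^\top q^\alpha\geq\varepsilon\one^\top q^\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $p_f(z)>0$, then $n_f>r_fq_{\iota(f)}$, and since $r_f<C$ we get
$x_f(z)>r_f$ from \eqref{eq:rate}. If $p_f(z)<0$, then
$x_f(z)\leq n_f/q_{\iota(f)}<r_f$.

(ii) The vector $\sigma=\Xi(\Gamma r+\varepsilon\one)$ is an average of
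schedules. Therefore
$W(q)\geq\sigma^\top(I-R)q^\alpha=(\Gamma r+\varepsilon\one)^\top q^\alpha$.
\end{proof}

The next lemma, proved in Section~\ref{sec:drift}, says that the randomness
within a slot changes this picture only by a term of lower order.

\begin{lemma}\label{lem:drift}
For every slack $\varepsilon$, the expectation $\E_z[V(Z_1)]$ is finite for all
states $z$, and, as $\|z\|\to\infty$,
\[
\E_z[V(Z_1)]-V(z)\leq
-\varepsilon\Bigg(\sum_f\Big(\frac{n_f}{r_f}\Big)^\alpha+\sum_eq_e^\alpha\Bigg)
+o\big(\|z\|^\alpha\big).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a slack $\varepsilon>0$. We first check that the network can empty from any
state $z$. Since $x_f>0$ whenever $n_f>0$, there is positive probability that,
in the first slot, no flow arrives and every flow present releases one packet
and departs. At most $\|z\|_1$ packets then remain. By
Lemma~\ref{lem:compare}(ii), $W(q)>0$ for $q\neq\zero$, so some packet is
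served in every later slot until none is left. If no flow arrives in the
meantime, this takes at most $|\Es|\,\|z\|_1$ slots. Thus
\begin{equation}\label{eq:access}
\PR_z\big(T\leq1+|\Es|\,\|z\|_1\big)>0.
\end{equation}

What remains is Foster's argument \cite{Foster53,MT93}, which we spell out. By
Lemma~\ref{lem:drift}, there are a finite set $A$ and a constant $M\geq0$ such
that, for all states $z$,
\begin{equation}\label{eq:foster}
\E_z[V(Z_1)]-V(z)\leq-1+M\,\mathbb{I}_{\{z\in A\}}.
\end{equation}
By \eqref{eq:access}, there are an integer $m$ and a number $\kappa>0$ with
$\PR_z(T\leq m)\geq\kappa$ for all $z\in A$. By the strong Markov property, the
probability of more than $jm$ visits to $A$ before time $T$ is at most
$(1-\kappa)^j$, from any initial state. The mean number of such visits is
therefore at most $m/\kappa$. Summing \eqref{eq:foster} along the chain over
$0\leq\tau<\min(T,k)$, and using $V\geq0$, we obtain
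\[
\E_z[\min(T,k)]\leq V(z)+Mm/\kappa .
\]
Letting $k\to\infty$ proves \eqref{eq:hit}.

Thus $\zero$ is a positive recurrent state that is reached almost surely from
every state. It is aperiodic by \eqref{eq:access} with $z=\zero$. The
assertions about $(Z_\tau)$ follow. The process $Y(\cdot)$ regenerates in the
state $(\zero,0)$ whenever $Z_\tau=\zero$. It does so almost surely from every
initial condition, and its cycles have finite mean length $\E_\zero[T]$. Hence
it is positive Harris recurrent. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{sec:drift}

Fix $Z_0=z$, and condition on the schedule $\pi$ chosen at time $0$. Below, $K$
denotes constants that depend on neither $z$ nor $\pi$.

Generate the packets of each type by thinning a Poisson process of rate $C$.
Let $B$ be $|\Es|$ plus the total number of points in $[0,1)$ of these
processes and of the flow arrival processes. The law of $B$ does not depend on
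$z$ or $\pi$, and all its moments are finite. The schedule changes each
coordinate of the state by at most $|\Es|$, and each point changes it by at
most one. So $Z_1$ and all the states $Z(t)$, $0\leq t<1$, lie within distance
$B$ of $z$. Set
\[
\omega\defeq\sup\big\{\|y^\alpha-z^\alpha\|:\ y\geq\zero,\ \|y-z\|\leq B\big\}.
\]
For $a,h\geq0$ and $\delta>0$, either $h\leq\delta a$ or $a\leq h/\delta$, so
\[
(a+h)^\alpha-a^\alpha\leq\big((1+\delta)^\alpha-1\big)a^\alpha
+(1+1/\delta)^\alpha h^\alpha .
\]
Taking $a=\min(y_i,z_i)$ and $h=|y_i-z_i|$ in each coordinate $i$ gives
\[
\E[B\omega]\leq\big((1+\delta)^\alpha-1\big)\,\E[B]\,\|z\|^\alpha
+(1+1/\delta)^\alpha\,\E[B^{1+\alpha}].
\]
Since $\delta$ is arbitrary, $\E[B\omega]$ is finite and is $o(\|z\|^\alpha)$.
This quantity bounds both of the errors that arise.

First, by the mean value theorem,
$V(Z_1)-V(z)\leq\nabla V(z)^\top(Z_1-z)+KB\omega$. During the slot, type $f$
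releases
\[
\bar x_f\defeq\E\int_0^1x_f(Z(t))\,dt
\]
packets on average, and it loses $\mu_f\bar x_f$ flows on average. Hence
$\E[Z_1-z]=v(\bar x,\pi)$, and
\begin{equation}\label{eq:err1}
\E[V(Z_1)]-V(z)\leq\nabla V(z)^\top v(\bar x,\pi)+K\,\E[B\omega]<\infty.
\end{equation}

Second, Lemma~\ref{lem:compare}(i), applied at the current state $Z(t)$, gives
\[
\big(x_f(Z(t))-r_f\big)\,p_f(z)\geq
\big(x_f(Z(t))-r_f\big)\big(p_f(z)-p_f(Z(t))\big)\geq-K\omega,
\]
because $|x_f-r_f|\leq C$. Integrating over the slot and using $B\geq1$,
\begin{equation}\label{eq:err2}
(\bar x_f-r_f)\,p_f(z)\geq-K\,\E[B\omega].
\end{equation}

Now expand \eqref{eq:err1} by the identity \eqref{eq:identity}, with $x=\bar x$
and $\sigma=\pi$. Its second term is at most $K\,\E[B\omega]$, by
\eqref{eq:err2}. Since $\pi^\top(I-R)q^\alpha=W(q)$, its third term is at most
$-\varepsilon\one^\top q^\alpha$, by Lemma~\ref{lem:compare}(ii). These bounds
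are uniform in $\pi$, and the lemma follows. \qed

\section{Critical Loading}\label{sec:critical}

The proof of throughput optimality is now complete. In this section we show
that \eqref{eq:identity} and Lemma~\ref{lem:compare} also shorten the analysis
of the critical fluid model. Assume that $\Leff(\rho)=1$ and, as in
\cite{MS10}, that $\lambda>\zero$. We use the slack $\varepsilon=0$, so that
$r=\rho$. States are now real vectors $z\geq\zero$.

\begin{definition}[\textbf{Fluid Trajectory}]\label{def:fluid}
A \textbf{fluid trajectory} is a Lipschitz path $z(t)=(n(t),q(t))\geq\zero$,
$t\geq0$, such that for almost every $t$ we have $\dot z=v(x,\sigma)$, where:
\begin{enumerate}[(a)]
\item $\sigma\in\Lambda$ and $\sigma^\top(I-R)q^\alpha=W(q)$;
\item for each $f$, either $n_f>0$ and $x_f=x_f(z)$, or $n_f=q_{\iota(f)}=0$
  and $x_f=\rho_f$.
\end{enumerate}
\end{definition}

These are the conditions that the fluid equations of
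\cite[Definition~1]{MS10} impose on $(n,q)$. The \emph{critical resources} and
their \emph{workloads} are
\begin{align*}
\CR&\defeq\big\{\zeta\in\R_+^\Es:\ \lambda^\top\zeta=1,\
\pi^\top\zeta\leq1\text{ for all }\pi\in\Ss\big\},\\
w_\zeta(z)&\defeq\zeta^\top\Xi\big(q+\Gamma\diag(\mu)^{-1}n\big).
\end{align*}
The set $\CR$ is a polytope, and it is non-empty by linear programming duality.
Write $y\succeq z$ if $w_\zeta(y)\geq w_\zeta(z)$ for all $\zeta\in\CR$, or
equivalently for all vertices of $\CR$. The \emph{lifting map} sends $z$ to the
minimizer $\Delta(z)$ of $V$ over $\{y\geq\zero:\ y\succeq z\}$. The minimizer
exists and is unique, since $V$ is coercive and strictly convex.

\begin{theorem}\label{thm:critical}
Let $\alpha>0$, $\rho<C\one$, $\lambda>\zero$, and $\Leff(\rho)=1$.
\begin{enumerate}[(i)]
\item The constant path at $z$ is a fluid trajectory if and only if
  $\Delta(z)=z$. In that case no other fluid trajectory starts at $z$.
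\item For every $\eta>0$ there is $H<\infty$ such that every fluid trajectory
  with $\|z(0)\|\leq1$ satisfies $\|z(t)-\Delta(z(t))\|_1<\eta$ for all
  $t\geq H$.
\end{enumerate}
\end{theorem}

Both parts follow from the properties of the function
\[
D(z)\defeq\sum_f\big(x_f(z)-\rho_f\big)\,p_f(z)
+\Big[W(q)-(\Gamma\rho)^\top q^\alpha\Big].
\]
By Lemma~\ref{lem:compare}, $D\geq0$. Since $\Gamma\rho=(I-R^\top)\lambda$, the
same lemma shows that
\begin{equation}\label{eq:zero}
D(z)=0\quad\Longleftrightarrow\quad
p_f(z)=0\text{ for all $f$, and }W(q)=\lambda^\top(I-R)q^\alpha.
\end{equation}

\begin{lemma}\label{lem:D}
Under the hypotheses of Theorem~\ref{thm:critical}, $D$ is continuous, and
$D(z)=0$ if and only if $\Delta(z)=z$. Along every fluid trajectory,
$\frac{d}{dt}V(z(t))=-D(z(t))$ almost everywhere, and $z(t)\succeq z(s)$
whenever $t\geq s$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:critical}}

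(i) If the constant path at $z$ is a fluid trajectory, then $D(z)=0$, so
$\Delta(z)=z$. Conversely, let $\Delta(z)=z$. Then \eqref{eq:zero} shows that
$x=\rho$ and $\sigma=\lambda$ satisfy conditions (a) and (b) of
Definition~\ref{def:fluid} at $z$, and $v(\rho,\lambda)=\zero$. Any trajectory
from $z$ has $z(t)\succeq z$ and $V(z(t))\leq V(z)$, so $z(t)=z$ by uniqueness
of the minimizer.

(ii) Suppose not. Then there are trajectories $z^k(\cdot)$ with
$\|z^k(0)\|\leq1$, and times $t_k\to\infty$, such that $y^k\defeq z^k(t_k)$
satisfies $\|y^k-\Delta(y^k)\|_1\geq\eta$. Since
$\int_0^{t_k}D(z^k(t))\,dt\leq V(\one)$, the $k$th trajectory visits a state
$u^k$ with $D(u^k)\leq V(\one)/t_k$ by time $t_k$. We have
\[
\Delta(y^k)\succeq y^k\succeq u^k,\qquad
V(\Delta(y^k))\leq V(y^k)\leq V(u^k)\leq V(\one).
\]
Along a subsequence, $u^k$, $y^k$, and $\Delta(y^k)$ therefore converge, to
$u$, $y$, and $y'$ respectively. By continuity $D(u)=0$, so $\Delta(u)=u$. Also
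$y,y'\succeq u$ and $V(y),V(y')\leq V(u)$. Uniqueness of the minimizer forces
$y=y'=u$, which contradicts $\|y-y'\|_1\geq\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:D}}

The function $x_f(\cdot)$ is bounded, and it is continuous except where
$n_f=q_{\iota(f)}=0$. At those points the continuous factor $p_f$ vanishes.
Hence $D$ is continuous.

In Definition~\ref{def:fluid}, $x_f=x_f(z)$ unless $p_f(z)=0$. So
\eqref{eq:identity} gives $\frac{d}{dt}V(z(t))=-D(z(t))$. For $\zeta\in\CR$, we
have $\frac{d}{dt}w_\zeta(z(t))=\zeta^\top(\lambda-\sigma)
=1-\zeta^\top\sigma\geq0$.

It remains to identify the zeros of $D$. The program defining $\Delta(z)$ is
convex, with finitely many linear constraints, and all its workload constraints
are tight at $z$. By the Karush--Kuhn--Tucker conditions, $\Delta(z)=z$ if and
only if $\nabla V(z)=\theta\nabla w_\zeta+\xi$ for some $\theta\geq0$, some
$\zeta\in\CR$, and some $\xi\geq\zero$ supported on the zero coordinates of
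$z$. On those coordinates $\nabla V(z)$ vanishes, while
$\nabla w_\zeta\geq\zero$. Hence necessarily $\xi=\zero$. Writing out the two
gradients, with $b\defeq(I-R)q^\alpha$, we find that $\Delta(z)=z$ if and only
if
\[
p_f(z)=0\text{ for all $f$,}\quad\text{and}\quad
b=\theta\zeta\text{ for some }\theta\geq0,\ \zeta\in\CR .
\]
In view of \eqref{eq:zero}, we must show that this condition on $b$ is
equivalent to $W(q)=\lambda^\top b$.

If $b=\theta\zeta$, then $W(q)\leq\theta=\lambda^\top b\leq W(q)$, where the
last step uses $\lambda\in\Lambda$. Conversely, suppose that
$W(q)=\lambda^\top b$. By the monotonicity of $\Ss$,
\[
\lambda^\top b^+\leq\max_{\pi\in\Ss}\pi^\top b^+=W(q)=\lambda^\top b .
\]
As $\lambda>\zero$, it follows that $b\geq\zero$. If $b=\zero$, take
$\theta=0$. Otherwise take $\theta=\lambda^\top b>0$ and $\zeta=b/\theta$,
which lies in $\CR$. \qed

\section{Discussion and Future Work}\label{sec:discussion}

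We have derived the throughput optimality of \MWUM{} from the identity
\eqref{eq:identity} with positive slack, and the attractiveness of its
invariant manifold from the same identity with zero slack. The identity treats
the flows of type $f$ as one more queue, of length $n_f/r_f$, placed upstream
of $\iota(f)$. The rate rule serves this queue faster than $r_f$ when its
back-pressure $p_f$ is positive, and slower when it is negative. It does so for
every $r_f\in(0,C)$ simultaneously, which is why $r$ can be chosen to suit the
proof.

We have not revisited the fluid limit theorem or the cost bounds of
\cite{MS10}, and neither is used here. Our argument uses the geometric law of
flow sizes to identify the mean number of flow departures in a slot as
$\mu_f\bar x_f$. It would be interesting to know whether an equally direct
argument applies to general flow sizes.

\end{document}
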